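# One Direction at a Time: How Large Must a Spherical Design Be to Derandomise Zeroth-Order Line Search?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical-design oracles average finite differences over a whole design before they move. We ask whether a design can instead be used the way random directions are used, with one line search per direction. We prove that a design chosen independently of the objective can match the randomised rate on every convex quadratic in $\mathbb R^d$, up to an absolute constant, and that the smallest such design has $\Theta(d^2)$ entries. With $N\le d^2$ entries, every design is slower by a factor $\Omega(d^2/N)$. Nested forward and backward sweeps attain this factor up to $d^{o(1)}$, whereas designs in general position are slower by $\Omega((d^2/N)^2)$. We also give a local input-to-state stability estimate for smooth objectives.

## 1 Introduction

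We study the problem
$$\min_{x\in\mathbb R^d} f(x)$$
when only values of $f$ are available. Zeroth-order (ZO) methods usually probe $f$ along random directions. Farzin, Pun, Braun and Shames [1] replace these directions by a spherical design that is computed once and reused. Their oracle averages central differences over the whole design, and on a quadratic it reproduces gradient descent.

Averaging gives up an advantage of random directions. Let a convex quadratic have Hessian $H$ with smallest positive eigenvalue $\lambda$. Gradient descent with the design oracle needs about $d\|H\|/\lambda$ evaluations to reduce the optimality gap by a constant factor. A method that moves after each random direction needs only about $\operatorname{tr}H/\lambda$, which can be $d$ times fewer. This suggests the following question.

> Can one spherical design, traversed cyclically one direction at a time, be as fast as random directions on every quadratic? If so, how large must it be?

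### 1.1 Related work

**Random directions.** Random gradient-free methods and random line search are analysed in [2, 3, 4]. The rate $\lambda/\operatorname{tr}H$ for Gaussian directions appears in [5], and trace-dependent ZO bounds are developed in [6, 7]. The cost of determinism under a trace bound is studied in [8] for nonconvex functions in the oracle model.

**Deterministic orders.** The closest results concern coordinate directions. Sun and Ye [9] show that cyclic coordinate descent can be of order $d^2$ times slower than its randomised version. They ask whether some deterministic variant avoids such a gap. Xiao, Xiao and Sun [10] show that a forward and backward sweep does not. Fresh random permutations remove the gap [11], and orders chosen for a given matrix are studied in [12]. Our lower bounds cover every periodic order of arbitrary directions. Our upper bounds use a single list of non-coordinate directions for all objectives.

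**Techniques.** Slowly rotating projections are a familiar device; see [13]. Our volume argument is in the spirit of PAC-Bayesian bounds for smallest eigenvalues [14]. Lemma 8 uses Mendelson's small-ball method [15]. The nested sweeps iterate the classical symmetric Gauss–Seidel sweep and resemble Bennett's recursion for reversible computation [16].

### 1.2 Contributions

Let $S^\star(d,N)$ be the least worst-case slowdown, relative to the randomised rate, of a design with at most $N$ entries (Definition 2). We prove three results about it.

1. For all $N$, $S^\star(d,N)=\Omega(1+d^2/N)$. Designs in general position have slowdown $\Omega((d^2/N)^2)$ (Theorem 4).
2. Some spherical $3$-design with $\mathcal O(d^2)$ entries has slowdown $\mathcal O(1)$ (Theorem 6). The answer to the question is therefore $\Theta(d^2)$, with no logarithmic loss.
3. For $d^{1+o(1)}\le N\le d^2$, we have $S^\star(d,N)\le (d^2/N)\,d^{o(1)}$. The extra factor is $\mathcal O_\epsilon(\log^3 d)$ when $N\le d^{2-\epsilon}$ (Theorem 9).

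Section 2 recalls the line search. Section 3 defines the slowdown and proves the lower bounds. Section 4 gives the constructions and treats smooth objectives. Section 5 compares the methods, and Section 6 states what remains open.

### Notation

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. The lower triangular part of $Q$, including the diagonal, is $\operatorname{tril}Q$. We write $\|x\|_H^2=x^\top Hx$, and $e_1,e_2,\dots$ for standard basis vectors. The letters $c$ and $C$ denote positive absolute constants that may change between lines. "Large $d$" means that $d$ exceeds an absolute constant.

## 2 Preliminaries

### 2.1 Three-point line search

Given directions $u_1,u_2,\dots$ and $\mu>0$, we use the iteration
$$x_k=x_{k-1}-\frac{\mu}{2}\,\frac{f(x_{k-1}+\mu u_k)-f(x_{k-1}-\mu u_k)}{f(x_{k-1}+\mu u_k)-2f(x_{k-1})+f(x_{k-1}-\mu u_k)}\,u_k. \tag{1}$$
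A step is skipped if its denominator is zero. Each step costs three evaluations and needs no step size.

Let $\mathcal Q$ be the class of functions $f(x)=f^\star+\frac12\|A(x-x^\star)\|^2$ with $A\ne0$. For $f\in\mathcal Q$, put $H=A^\top A$, let $\lambda$ be its smallest positive eigenvalue, and set
$$K=d+\frac{\operatorname{tr}H}{\lambda},\qquad y_k=A(x_k-x^\star),\qquad E_k=\|y_k\|^2=2\bigl(f(x_k)-f^\star\bigr).$$
If $f$ is strongly convex, then $K\le2\operatorname{tr}H/\lambda$.

On $\mathcal Q$, iteration (1) is exact line search, so it is unaffected by rescaling $u_k$ or $f$. The vector $y_k$ is the orthogonal projection of $y_{k-1}$ onto $(Au_k)^\perp$. Moreover,
$$E_{k-1}-E_k=\frac{\langle u_k,\nabla f(x_{k-1})\rangle^2}{u_k^\top Hu_k},\qquad \|\nabla f(x_k)\|^2\ge\lambda E_k. \tag{2}$$

For $u\sim\mathcal N(0,I_d)$, the Cauchy–Schwarz inequality gives $\mathbb E[\langle u,g\rangle^2/u^\top Hu]\ge\frac2\pi\|g\|^2/\operatorname{tr}H$. Independent Gaussian directions therefore achieve $\mathbb E[E_k]\le E_0/4$ for $k\ge3K$, as in [5]. This is our benchmark.

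### 2.2 Gaussian estimates

We use the following standard facts [17, 18].

**(F1)** An $a\times b$ standard Gaussian matrix $Y$ satisfies $\mathbb E\|Y\|\le\sqrt a+\sqrt b$ and $\mathbb P(\|Y\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. For $u\sim\mathcal N(0,I_d)$, $\mathbb P(\|u\|^2<d/2)\le e^{-d/16}$.

**(F2)** (Hanson–Wright.) For a standard Gaussian vector $\xi$,
$$\mathbb P(\xi^\top Q\xi>\operatorname{tr}Q+t)\le2\exp\bigl(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\bigr).$$

**(F3)** There is a set of at most $9^L$ unit vectors in $\mathbb R^L$ such that $\|Q\|\le2\max a^\top Qb$ for every $L\times L$ matrix $Q$, where $a$ and $b$ range over the set.

**(F4)** (Symmetrisation and contraction.) For independent $u_i\sim\mathcal N(0,I_d)$ and any bounded set of finite sequences $(g_i)$,
$$\mathbb E\sup\sum_i\Bigl(\sqrt{2/\pi}\,\|g_i\|-|\langle u_i,g_i\rangle|\Bigr)\le2\,\mathbb E\sup\sum_i\langle u_i,g_i\rangle.$$

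## 3 Sequential Spherical Designs

### 3.1 Ordered designs and their slowdown

**Definition 1.** An *ordered spherical $t$-design* is a list $\mathcal U=(u_1,\dots,u_N)$ of unit vectors, with repetitions allowed, whose average of every polynomial of degree at most $t$ equals the spherical average [19]. We run (1) with $u_{k+N}=u_k$. One traversal of the list is a *sweep*.

**Definition 2.** The *slowdown* $S(\mathcal U)$ of a list of $N$ unit vectors is the infimum of all $S>0$ such that
$$E_k\le E_0/4\qquad\text{for all } f\in\mathcal Q,\ x_0\in\mathbb R^d\text{ and } k\ge N+SK.$$
We write $S^\star(d,N)$ for the infimum of $S(\mathcal U)$ over ordered $2$-designs with at most $N$ entries.

Appending directions to a list preserves any upper bound on the gap after one sweep, because line search never increases $f\in\mathcal Q$. We may therefore impose the design property last.

**Lemma 1 (Completion).** *If unit vectors satisfy $\sum_iu_iu_i^\top\preceq mI_d$ with $m\in\mathbb N$, then they form the beginning of an ordered $3$-design with $2(m+1)d$ entries.*

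*Proof.* The matrix $W=(m+1)I_d-\sum_iu_iu_i^\top\succeq I_d$ has integer trace $p\ge d$. Its spectrum, padded with zeros, majorises the all-ones vector in $\mathbb R^p$. By Horn's theorem [20], some real symmetric $p\times p$ matrix has this padded spectrum and unit diagonal. Factor it as $Y^\top Y$ with $Y\in\mathbb R^{d\times p}$, and rotate $Y$ so that $YY^\top=W$.

Append the columns of $Y$, and then the negatives of all $(m+1)d$ vectors. The resulting list has second moment $I_d/d$ and vanishing odd moments. ∎

### 3.2 Lower bounds

Throughout this subsection, $d\ge8$ and $\mathcal U$ is any list of unit vectors spanning $\mathbb R^d$. We first show that a closed path lying near the successive line-search hyperplanes certifies slow convergence.

**Lemma 2 (Certificate).** *Let $B$ be a matrix and $w$ a unit vector, with $Bw=0$ and $Bu_i\neq0$ for all $i$. Let $z_0,\dots,z_N=z_0$ be a path such that, for each $i$, one of the following holds:*

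- *$z_i=z_{i-1}$;*
- *$\langle w,u_i\rangle=0$, and $z_i$ is the reflection of $z_{i-1}$ in $(Bu_i)^\perp$.*

*Then*
$$S(\mathcal U)\ge\frac{N}{4R\|B\|_F^2},\qquad\text{where}\quad R=\sum_{i=1}^Nr_i^2,\quad r_i=\frac{\langle u_i,w+B^\top z_{i-1}\rangle}{\|Bu_i\|}.$$

*Proof.* Let $Ax=(Bx,\varepsilon\langle w,x\rangle)$, $x^\star=0$ and $x_0=w/\varepsilon$, so that $y_0=(0,1)$. For small $\varepsilon$ we have $\lambda=\varepsilon^2$. Hence $\varepsilon^2K\to\|B\|_F^2$ as $\varepsilon\to0$.

Extend $z_k$ and $r_k$ periodically. Put $p_k=(\varepsilon z_k,1)$, $a_k=Au_k/\|Au_k\|$ and $\delta_k=\langle a_k,y_{k-1}\rangle$. The increment $p_k-p_{k-1}$ is parallel to $a_k$, and $y_k\perp a_k$. Therefore
$$\langle y_k,p_k\rangle=\langle y_k,p_{k-1}\rangle=\langle y_{k-1},p_{k-1}\rangle-\delta_k\langle a_k,p_{k-1}\rangle.$$
We have $|\langle a_k,p_{k-1}\rangle|\le\varepsilon|r_k|$ and $\sum_k\delta_k^2\le E_0=1$. After $j$ sweeps, the Cauchy–Schwarz inequality gives
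$$\|y_{jN}\|\,\|p_0\|\ge1-\varepsilon\sqrt{jR}.$$
For $S>S(\mathcal U)$, take $j=\lceil1+SK/N\rceil$, so that $\|y_{jN}\|\le1/2$. Letting $\varepsilon\to0$ yields $SR\|B\|_F^2/N\ge1/4$. ∎

Exact line search ignores the length of $Au_i$. A few linearly independent entries can therefore be assigned arbitrary hyperplanes at negligible cost in $\operatorname{tr}H$.

**Lemma 3.** *Let $z_0,\dots,z_N=z_0$ be unit vectors in $\mathbb R^n$ that change exactly at positions $t_1<\dots<t_m$, where the vectors $v_j=u_{t_j}$ are linearly independent. Let $a_j$ be the unit vector along $z_{t_j}-z_{t_j-1}$. Put $\Sigma_j=\operatorname{span}(v_1,\dots,v_j)$ and $\Sigma=\Sigma_m$. For $u_i\in\Sigma$, define its label by $j(i)=\min\{j:u_i\in\Sigma_j\}$.*

*Let $V_1,\dots,V_n$ be subspaces of dimension at most $d/2$ that contain $\Sigma$. Suppose that, whenever $u_i\notin\Sigma$, there is $b$ with $z_{i-1}=e_b$ and $u_i\in V_b$. Then*
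$$S(\mathcal U)\ge\frac{N}{8nR_0},\qquad R_0=\sum_{i:\,u_i\in\Sigma}\langle a_{j(i)},z_{i-1}\rangle^2.$$

*Proof.* Let $P_b$ be the orthogonal projection onto $V_b^\perp$, and draw $w$ uniformly from the unit sphere of $\Sigma^\perp$. The inverse moment of the beta distribution gives
$$\mathbb E\|P_bw\|^{-2}=\frac{\dim\Sigma^\perp-2}{\dim V_b^\perp-2}\le\frac{d-2}{d/2-2}\le3.$$
Put $g_b=P_bw/\|P_bw\|^2$. Then $g_b-w$ is orthogonal to $\Sigma+\mathbb Rw$ and has squared norm $\|P_bw\|^{-2}-1$.

Let $B_0$ have rows $g_b-w$. We can fix $w$ so that $\|B_0\|_F^2\le2n$ and no $u_i\notin\Sigma$ lies in $\Sigma+\mathbb Rw$. Choose $\nu\perp\Sigma+\mathbb Rw$ with $\langle\nu,u_i\rangle\ne0$ for every $u_i\notin\Sigma$.

Let $v_1^*,\dots,v_m^*\in\Sigma$ be the basis dual to $v_1,\dots,v_m$. For small $\theta>0$, define
$$Bx=\Bigl(B_0x+\sum_{j=1}^m\theta^{m+2-j}\langle v_j^*,x\rangle a_j,\ \ \theta\langle\nu,x\rangle\Bigr).$$
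Then $Bw=0$, and $Bv_j$ is parallel to $(a_j,0)$. Each move of the path $(z_i,0)$ is thus a reflection of the kind required in Lemma 2. There are two cases for the residuals.

- If $u_i\notin\Sigma$, then $\langle u_i,w+B_0^\top z_{i-1}\rangle=\langle u_i,g_b\rangle=0$. The numerator of $r_i$ is $\mathcal O(\theta^2)$ and its denominator is at least $\theta|\langle\nu,u_i\rangle|$. Hence $r_i\to0$.
- If $u_i\in\Sigma$ has label $j$, then $Bu_i=\theta^{m+2-j}\bigl(\langle v_j^*,u_i\rangle a_j+\mathcal O(\theta),\,0\bigr)\ne0$ and $\langle u_i,w\rangle=0$. Hence $r_i^2\to\langle a_j,z_{i-1}\rangle^2$.

Apply Lemma 2 and let $\theta\to0$. ∎

**Theorem 4 (Lower bounds).** *Let $r=\lfloor d/8\rfloor$.*

*(i) Every list satisfies $S(\mathcal U)\ge\max\{1/6,\ r^2/(24N)\}$.*

*(ii) If any $r+1$ entries are linearly independent, then $S(\mathcal U)\ge r^4/(24N^2)$.*

*Proof.* First apply Lemma 2 with $B=I_d-ww^\top$ and $z_i=0$. For uniform $w$ we have $\mathbb ER=N/(d-3)$. Thus $S(\mathcal U)\ge(d-3)/(4(d-1))\ge1/6$. This proves both claims when $N>r^2/2$, so assume $N\le r^2/2$.

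Cut the positions into consecutive windows, closing each window as soon as its vectors have rank $r$. Merge any incomplete final window into the preceding one. We obtain windows $I_1,\dots,I_n$ of rank $r$, except that the last has rank in $[r,2r)$. Since the list spans $\mathbb R^d$,
$$3\le n\le N/r\le r/2.$$
Window indices are read modulo $n$. In both parts we shall have $\dim\Sigma\le r$. The subspaces
$$V_b=\Sigma+\operatorname{span}\{u_i:i\in I_b\cup I_{b+1}\}$$
then have dimension at most $4r\le d/2$.

*(i)* We choose positions $t_b\in I_b$ successively. In $\mathbb R^d/\Sigma_{b-1}$, the vectors of $I_b$ span dimension at least $r-n\ge r/2$. Their nonzero images therefore occupy at least $r/2$ distinct lines.

Let $J_b=I_{b-1}\cup I_b\cup I_{b+1}$. One of these lines contains the nonzero images of at most $2|J_b|/r$ entries of $J_b$. Choose $t_b\in I_b$ on that line. Then at most $2|J_b|/r$ positions of $J_b$ have label $b$.

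Let the path jump from $e_{b-1}$ to $e_b$ at position $t_b$, so that $a_b=(e_b-e_{b-1})/\sqrt2$. If $z_{i-1}=e_b$, then $i\in I_b\cup I_{b+1}$, and so Lemma 3 applies. A position with label $b$ contributes at most $1/2$ to $R_0$, and contributes nothing unless it lies in $J_b$. Hence $R_0\le3N/r$, and
$$S(\mathcal U)\ge\frac{N}{8(N/r)(3N/r)}=\frac{r^2}{24N}.$$

*(ii)* Put $s=\lfloor r/n\rfloor\ge r/(2n)$. During the first $s$ positions of $I_b$, move from $e_{b-1}$ to $e_b$ along $s$ equal chords of the quarter circle. These $ns\le r$ entries are independent, and no other entry lies in their span. Therefore
$$R_0=ns\sin^2\frac{\pi}{4s}\le\frac{\pi^2n}{16s}.$$
Lemma 3 gives $S(\mathcal U)\ge2Ns/(\pi^2n^2)\ge r^4/(\pi^2N^2)$. ∎

**Example 1.** The regular simplex used in [1] satisfies (ii) with $N=d+1$. In every order, its slowdown is $\Omega(d^2)$.

**Remark 1 (Strongly convex objectives).** The hard instances above may have singular Hessians. Suppose, however, that a list satisfies $E_N\le e^{-N/(SK)}E_0$ for every *strongly convex* $f\in\mathcal Q$ and every $x_0$. Then Lemma 2, and hence Theorem 4, also holds for this $S$.

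To see this, take $H=B^\top B+\varepsilon^2I_d$, $x^\star=0$ and $x_0=\varepsilon^{-2}w+B^+z_0$, where $B^+$ is the pseudoinverse. As $\varepsilon\to0$,
$$\varepsilon^2E_0\to1,\qquad\varepsilon^2K\to\|B\|_F^2,\qquad\nabla f(x_i)\to w+B^\top\zeta_i.$$
Here $\zeta_0=z_0$, and $\zeta_i$ is the projection of $\zeta_{i-1}$ onto the hyperplane $\{\zeta:\langle u_i,w+B^\top\zeta\rangle=0\}$. Let $\delta_i$ be the signed distance of $\zeta_{i-1}$ from this hyperplane. Then
$$\|\zeta_i-z_i\|^2-\|\zeta_{i-1}-z_{i-1}\|^2=r_i^2-(\delta_i-r_i)^2.$$
Summing gives $\sum_i(\delta_i-r_i)^2\le R$. Consequently $N/(S\|B\|_F^2)\le\lim(E_0-E_N)=\sum_i\delta_i^2\le4R$.

## 4 Convergence Analysis

### 4.1 A design of quadratic size

One list must serve Hessians of arbitrary rank and conditioning. We achieve this by normalising a Hessian through $\log\det(I_d+H)$. This keeps most directional curvatures away from zero, and it confines the Hessians to a set of small volume. Define
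$$\mathcal K=\{G\succeq0:\ d\le\log\det(I_d+G)\le2d\}.$$
For $G\in\mathcal K$, put $\tau_G=\operatorname{tr}G/d\ge1$ and $|g|_G^2=g^\top(G+\tau_GI_d)^{-1}g$. Then
$$|g|_G^2\le\|g\|^2/\tau_G,\qquad |GX|_G\le\|X\|_G. \tag{3}$$

A *block* is a matrix $U=[u_1,\dots,u_L]$ with $L=8d$ columns. For symmetric $G$, write $T(G)=\operatorname{tril}(U^\top GU)$ and $\chi_i(G)=u_i^\top Gu_i$. When $G\succeq0$ and all $\chi_i=\chi_i(G)$ are positive, each $g\in\mathbb R^d$ has a *trajectory*
$$g_0=g,\qquad g_i=g_{i-1}-\alpha_iGu_i,\qquad\alpha_i=\langle u_i,g_{i-1}\rangle/\chi_i.$$
Equivalently, $T(G)\alpha=U^\top g$. Put $\Delta_G(g)=\sum_i\chi_i\alpha_i^2$. For a quadratic with Hessian $G$ and initial gradient $g$, the $g_i$ are the gradients along (1), and $\Delta_G(g)$ is the decrease in $E$.

We need one stability estimate. Suppose $T(G)\gamma=\rho$, and put $X_j=\sum_{i\le j}\gamma_iu_i$. Expanding $\|X_j\|_G^2$ gives
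$$\|X_j\|_G^2+\sum_{i\le j}\chi_i\gamma_i^2=2\sum_{i\le j}\gamma_i\rho_i.$$
By Young's inequality and the Cauchy–Schwarz inequality,
$$\|X_j\|_G^2\le\sum_i\frac{\rho_i^2}{\chi_i},\qquad\sum_i\chi_i\gamma_i^2\le4\sum_i\frac{\rho_i^2}{\chi_i}. \tag{4}$$

Call a block *regular* if $\|T(I_d)\|\le C_1d$ and $\|u_i\|^2\ge d/2$ for all $i$. A regular block has $\|u_i\|^2\le C_1d$. It also has $\|U\|^2\le2C_1d$, because $U^\top U\preceq T(I_d)+T(I_d)^\top$.

Call a block *good for $G$* if it is regular and satisfies:

- **(a)** $\chi_i(G)\ge d/2$ for all $i$;
- **(b)** $\Delta_G(g)\ge\eta^2\min_{0\le i\le L}|g_i|_G^2$ for all $g\in\mathbb R^d$.

**Lemma 5.** *There are absolute constants $C_1,\eta>0$ such that, for large $d$ and each fixed $G\in\mathcal K$, a standard Gaussian block is good for $G$ with probability at least $1-e^{-d/30}$.*

The proof is in Appendix A.

**Theorem 6 (Matching the randomised rate).** *For large $d$, there is an ordered spherical $3$-design with $N\le Cd^2$ entries such that*
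$$E_N\le\exp(-cN/K)\,E_0\qquad\text{for all } f\in\mathcal Q\text{ and all }x_0. \tag{5}$$
*In particular, its slowdown is bounded by an absolute constant.*

*Proof.* **Step 1: the volume of $\mathcal K$.** Give the symmetric matrices the Frobenius inner product, and let $p=d(d+1)/2$ be their dimension. The map $G\mapsto(I_d+G)^{-1}$ has absolute Jacobian $\det(I_d+G)^{-(d+1)}$. It sends $\mathcal K$ injectively into the ball of radius $\sqrt d$. Hence
$$\operatorname{vol}\mathcal K\le e^{2d(d+1)}(2\pi ed/p)^{p/2}\le C^{d^2}d^{-p/2}. \tag{6}$$

**Step 2: the list.** Draw $n=C_2d$ independent Gaussian blocks, where the integer $C_2$ is fixed in Step 3. Let $\mathcal B$ be the set of $G\in\mathcal K$ for which more than $n/4$ blocks are not good. By Lemma 5 and Fubini's theorem,
$$\mathbb E\operatorname{vol}\mathcal B\le2^ne^{-nd/120}\operatorname{vol}\mathcal K.$$
For large $d$, we can therefore fix a realisation in which all blocks are regular and
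$$\operatorname{vol}\mathcal B\le e^{-nd/200}\operatorname{vol}\mathcal K. \tag{7}$$
Concatenate the blocks and normalise their columns. The outer products of the normalised columns sum to at most $4C_1nI_d$. Lemma 1 completes the list to a $3$-design with $N\le Cd^2$ entries.

**Step 3: every Hessian has a good neighbour.** Take any $f\in\mathcal Q$, and rescale it so that $\log\det(I_d+H)=d$. Let $Y$ be a $d\times d$ standard Gaussian matrix. For a constant $\varepsilon\le1/4$, set
$$\sigma=\frac{\varepsilon}{3\sqrt d},\qquad\Gamma=\frac\sigma2(Y+Y^\top),\qquad F=\varepsilon I_d+\Gamma,\qquad G=H+F.$$
We bound three failure probabilities, with the blocks fixed.

First, (F1) gives $0\preceq F\preceq2\varepsilon I_d$ except with probability $e^{-d/2}$. On this event, $G\in\mathcal K$.

Second, fix a block and unit vectors $a,b\in\mathbb R^L$. The variable
$$a^\top T(\Gamma)b=\langle\Gamma,\ U\operatorname{tril}(ab^\top)U^\top\rangle$$
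is centred Gaussian with standard deviation at most $\sigma\|U\|^2$. By (F3) and regularity, $\mathbb E\|T(F)\|\le C\varepsilon d$. Fix $\varepsilon$ so small that $\mathbb P(\|T(F)\|>d/4)\le1/40$. Then, except with probability $1/10$, at most $n/4$ blocks have $\|T(F)\|>d/4$.

Third, the density of $G$ is at most $(2\pi\sigma^2)^{-p/2}\le C^{d^2}d^{p/2}$. By (6) and (7),
$$\mathbb P(G\in\mathcal B)\le C^{d^2}e^{-C_2d^2/200}.$$
Here $C$ does not depend on $C_2$ or $f$. Choose $C_2$ so that this probability is at most $1/10$.

It follows that there is $F$ with $0\preceq F\preceq2\varepsilon I_d$ such that at least $n/2$ blocks are good for $G=H+F$ and satisfy $\|T(F)\|\le d/4$.

**Step 4: transfer from $G$ to $H$.** Fix one of these blocks. Since $\chi_i(F)\le d/4$, we have $\chi_i(H)\ge d/4$ and $\chi_i(G)\le2\chi_i(H)$.

Let $g$ be the gradient of $f$ on entering the block. Let $(g_i,\alpha_i)$ and $(g_i',\alpha_i')$ be its trajectories for $H$ and $G$, and put $\Delta=\Delta_H(g)$. Then $\|\alpha\|^2\le4\Delta/d$, and
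$$T(G)(\alpha'-\alpha)=\rho:=-T(F)\alpha,\qquad\sum_i\rho_i^2/\chi_i(G)\le\Delta/2.$$
By (4) and the triangle inequality, $\Delta_G(g)\le8\Delta$.

Put $X_i=\sum_{j\le i}\alpha_ju_j$ and $X_i'=\sum_{j\le i}\alpha_j'u_j$. Then
$$g_i-g_i'=G(X_i'-X_i)+FX_i,\qquad\|X_i\|^2\le8C_1\Delta.$$
By (3) and (4), $|g_i-g_i'|_G\le C\sqrt\Delta$. Property (b) now gives $\min_i|g_i|_G^2\le C\Delta$.

Let $E_{\rm out}$ be the value of $E$ on leaving the block. Since $G+\tau_GI_d\preceq2(H+\tau_HI_d)$, and each $g_i$ is a gradient of $f$,
$$|g_i|_G^2\ge\frac{\lambda}{2(\lambda+\tau_H)}E_{\rm out}=\frac{d}{2K}E_{\rm out}.$$
Thus $\Delta\ge c(d/K)E_{\rm out}$. As $d/K\le1$, the block multiplies $E$ by at most $e^{-cd/K}$. There are at least $n/2$ such blocks, and no step increases $E$. This proves (5). ∎

### 4.2 Smaller designs from nested sweeps

By Theorem 4(ii), a list that approaches the bound $d^2/N$ must contain linear dependencies. We create them by retracing steps at several scales.

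Consider a forest of $n\le d$ ordered trees of height $h$, with the leaves at level $0$. Each node at level $l\ge1$ has $q_l$ children. It has $\ell_l=q_1\cdots q_l$ descendant leaves, and we put $\ell_0=1$. Assume $256d\le\ell_h<512d$, and let $M=n\ell_h$ be the total number of leaves.

Attach a direction $u_i$ to each leaf $i$, and set $W(i)=(u_i)$. For a node $v$ with children $c_1,\dots,c_q$, define by concatenation
$$W(v)=W(c_1)\cdots W(c_q)\,W(c_q)\cdots W(c_1).$$
The *nested list* is the concatenation of the lists of the $n$ roots. It contains each $u_i$ exactly $2^h$ times.

Run (1) once through the nested list, and let $\Delta$ be the total decrease in $E$. Let $y^v$ be the value of $y_k$ at the end of the first execution of $W(v)$. Write $\pi(c)$ for the parent of $c$.

**Lemma 7.** *For $0\le l<h$,*
$$\sum_{c\text{ at level }l}\|y^c-y^{\pi(c)}\|^2\le2q_{l+1}^2\Delta.$$

*Proof.* Each $W(c)$ is a palindrome, so its product of projections $\Phi$ is symmetric with $0\preceq\Phi\preceq I$. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
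$$\|y-\Phi y\|^2\le\|y\|^2-\|\Phi y\|^2.$$
Let $v=\pi(c)$, and let $\Delta_v$ be the decrease during the first execution of $W(v)$. The states $y^c$ and $y^v$ are separated by at most $2q_{l+1}$ child lists, all within that execution. The Cauchy–Schwarz inequality gives $\|y^c-y^v\|^2\le2q_{l+1}\Delta_v$. Sum over the children of $v$, and then over the nodes $v$ at level $l+1$, whose first executions are disjoint. ∎

For an assignment of vectors $g^v\in\mathbb R^d$ to all nodes, let $D_l$ be the matrix with columns $g^c-g^{\pi(c)}$, where $c$ ranges over level $l$. Put
$$\Lambda=\sum_{l=0}^{h-1}q_{l+1}\bigl(\sqrt{\ell_ld}+\sqrt M\bigr).$$

**Lemma 8.** *Let the $u_i$ be independent standard Gaussian vectors. With probability at least $1/3$, every assignment with $\langle u_i,g^i\rangle=0$ at all leaves satisfies*
$$\sum_{i=1}^M\|g^i\|\le8\Lambda\max_l\frac{\|D_l\|_*}{q_{l+1}}.$$

*Proof.* Let $\mathcal T$ be the set of all assignments with $\sum_i\|g^i\|\le M$ and $\|D_l\|_*\le q_{l+1}M/(8\Lambda)$ for every $l$. Define
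$$Z=\sup_{\mathcal T}\sum_i\Bigl(\sqrt{2/\pi}\,\|g^i\|-|\langle u_i,g^i\rangle|\Bigr)\ge0.$$
Let $\bar u_i$ be the mean of the directions in the tree containing $i$. Telescoping from each leaf to its root gives
$$\sum_i\langle u_i,g^i\rangle=\sum_i\langle\bar u_i,g^i\rangle+\sum_l\langle Y_l,D_l\rangle.$$
Here column $c$ of $Y_l$ is the sum of $u_i-\bar u_i$ over the leaves below $c$.

By (F1), $\mathbb E\max_i\|\bar u_i\|\le(\sqrt d+\sqrt n)/\sqrt{\ell_h}\le1/8$. The matrix $Y_l$ is a $d\times(M/\ell_l)$ Gaussian matrix with entry variance $\ell_l$, multiplied by an orthogonal projection. Hence $\mathbb E\|Y_l\|\le\sqrt{\ell_ld}+\sqrt M$. By (F4),
$$\mathbb EZ\le2(M/8+M/8)=M/2.$$
Thus $Z<3M/4$ with probability at least $1/3$. A violating assignment, scaled so that $\sum_i\|g^i\|=M$, would lie in $\mathcal T$ and force $Z\ge\sqrt{2/\pi}\,M>3M/4$. ∎

**Theorem 9 (Size–speed trade-off).** *For large $d$, the following bounds are attained by ordered $3$-designs.*

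*(i) For each $\epsilon\in(0,1)$, there is $C_\epsilon$ such that*
$$S^\star(d,N)\le C_\epsilon\frac{d^2}N\log^3d\qquad\text{whenever } C_\epsilon d\log d\le N\le d^{2-\epsilon}.$$

*(ii) We have*
$$S^\star(d,N)\le\frac{d^2}Ne^{C\sqrt{\log d}}\qquad\text{whenever } de^{C\sqrt{\log d}}\le N\le d^2.$$

*Proof.* By (F1), we can fix directions that satisfy the conclusion of Lemma 8 together with $\|u_i\|^2\ge d/2$ and $\|\sum_iu_iu_i^\top\|\le4M$. After normalisation, Lemma 1 completes the nested list to a $3$-design $\mathcal U$ with $N'\le17\cdot2^hM$ entries.

For $f\in\mathcal Q$, assign the gradients $g^v=A^\top y^v$. Exact line search gives $\langle u_i,g^i\rangle=0$. Lemma 7 gives $\|D_l\|_*\le\|A\|_F\,q_{l+1}\sqrt{2\Delta}$, and (2) gives $\|g^i\|^2\ge\lambda E_{N'}$. By Lemma 8,
$$M^2\lambda E_{N'}\le128\Lambda^2\operatorname{tr}H\,(E_0-E_{N'}).$$
Hence $j$ sweeps divide $E$ by at least $1+jM^2/(128\Lambda^2K)$. It follows that
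$$S(\mathcal U)\le384N'\Lambda^2/M^2\le C\,2^h\Lambda^2/M. \tag{8}$$

It remains to choose the forest. Let $\ell_h=2^a$ be the power of two in $[256d,512d)$, and fix an integer $\beta\ge1$. Going down from the root, use the branching numbers
$$2^{\min\{1,\beta\}},\quad 2^{\min\{2,\beta\}},\quad 2^{\min\{4,\beta\}},\quad 2^{\min\{8,\beta\}},\ \dots,$$
reducing the last so that their product is $2^a$. Then $h\le\log_2\beta+a/\beta+2$.

Each branching number is at most twice the product of those above it, so $q_{l+1}^2\ell_l\le2\ell_h$. Consequently,
$$\Lambda\le h\bigl(32d+2^\beta\sqrt M\bigr).$$
Given $17\cdot2^h\ell_h\le N\le d^2$, take $n=\lfloor N/(17\cdot2^h\ell_h)\rfloor$. Then $1\le n\le d$, $N'\le N$ and $M\ge N/(34\cdot2^h)$. Bound (8) becomes
$$S(\mathcal U)\le C\,4^hh^2\bigl(d^2/N+4^\beta\bigr).$$

For (i), take $\beta=\lceil\frac\epsilon2\log_2d\rceil$. Then $4^\beta\le4d^2/N$, and both $2^h$ and $h^2$ are $\mathcal O_\epsilon(\log d)$. For (ii), take $\beta=\lceil\sqrt{\log d}\,\rceil$, so that $h=\mathcal O(\sqrt{\log d})$. ∎

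### 4.3 Smooth objectives

As in [1], the finite-difference error can be treated as a disturbance. This gives a local input-to-state stability estimate whose decay rate depends on the Hessian trace.

**Theorem 10.** *Let $f\in C^3$, $\nabla f(x^\star)=0$ and $H=\nabla^2f(x^\star)\succ0$, and define $K$ from $H$. Run (1) with the design of Theorem 6, and let $c$ be the constant in (5). There are $\bar r,\bar\mu,C_f>0$ such that, for $\|x_0-x^\star\|_H\le\bar r$, $\mu\le\bar\mu$ and all $j\ge0$,*
$$\|x_{jN}-x^\star\|_H\le e^{-cjN/(4K)}\|x_0-x^\star\|_H+C_f\mu^2.$$

*Proof.* Take $x^\star=0$. Implied constants in this proof may depend on $f$ and $d$. Along a unit vector $u$, the first and second central difference quotients are
$$\langle Hx,u\rangle+\mathcal O(\|x\|^2+\mu^2)\qquad\text{and}\qquad u^\top Hu+\mathcal O(\|x\|+\mu).$$
Since $u^\top Hu\ge\lambda>0$, each step near $0$ differs from the step for $\frac12x^\top Hx$ by $\mathcal O(\|x\|^2+\mu^2)$.

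Put $\varrho=e^{-cN/(4K)}$. Composing $N$ steps and using (5) gives, for small $x_0$ and $\mu$,
$$\|x_N\|_H\le\varrho^2\|x_0\|_H+C'\bigl(\|x_0\|_H^2+\mu^2\bigr).$$
Choose $\bar r$ and $\bar\mu$ small enough that also $C'\bar r\le\varrho-\varrho^2$ and $C'\bar\mu^2\le(1-\varrho)\bar r$. Then $\|x_N\|_H\le\varrho\|x_0\|_H+C'\mu^2\le\bar r$. Iterating proves the claim with $C_f=C'/(1-\varrho)$. ∎

## 5 Comparison with Randomised and Averaged Oracles

The table lists the worst-case number of evaluations needed to divide the gap by four on $\mathcal Q$. The lower bounds refer to arbitrarily large $K$.

| Method | Length of the list | Evaluations |
|---|---|---|
| (1), Gaussian directions | not periodic | $\mathcal O(K)$ for the expected gap |
| Oracle of [1], simplex, step $1/\lVert H\rVert$ | $d+1$ | $\Theta(dK)$ |
| (1), general position | $N$ | $\Omega((d^2/N)^2K)$ |
| (1), any design | $N$ | $\Omega((1+d^2/N)K)$ |
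| (1), Theorem 9 | at most $N$ | $(d^2/N)\,d^{o(1)}K+\mathcal O(N)$ |
| (1), Theorem 6 | $\mathcal O(d^2)$ | $\mathcal O(K+d^2)$ |

The second row is attained by $H=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$ with $\varepsilon\le1/d$. Thus the simplex is better used in averaged form. In contrast, a well-ordered design of quadratic size improves on the averaged oracle by a factor of order $d$ on sufficiently ill-conditioned instances of this family.

## 6 Conclusion and Discussion

A spherical design can replace random directions one line search at a time, and $\Theta(d^2)$ entries are necessary and sufficient. This is also the order of the Delsarte–Goethals–Seidel bound for $4$-designs [19]. Here it arises from the dimension of the space of Hessians, and strength three suffices. Below the threshold, the best slowdown is $d^2/N$ up to a subpolynomial factor.

The results have three limitations.

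- The lower bounds concern iteration (1) with a periodic list. They are not oracle lower bounds, since an unrestricted algorithm can identify a quadratic from $\mathcal O(d^2)$ values.
- For strongly convex objectives alone, Remark 1 bounds the per-sweep contraction but not the asymptotic rate.
- The designs are obtained by the probabilistic method, and we have no explicit construction.

It also remains open whether the extra factors in Theorem 9 are necessary.

## Appendix A Proof of Lemma 5

Write $\chi_i=\chi_i(G)$, $\tau=\tau_G$ and $|\cdot|=|\cdot|_G$. No constant $C$ below depends on $\eta$.

**Regularity.** Fix unit vectors $a,b\in\mathbb R^L$. The variable $a^\top T(I_d)b$ is a Gaussian quadratic form with matrix $I_d\otimes\operatorname{tril}(ab^\top)$. This matrix has trace at most $d$, Frobenius norm at most $\sqrt d$ and spectral norm at most $1$. By (F1)–(F3), for a large absolute $C_1$ the block is regular with probability at least $1-e^{-d/20}$.

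**Property (a).** Markov's inequality gives
$$\mathbb P(\chi_i<d/2)\le e^{d/4}\,\mathbb Ee^{-\chi_i/2}=e^{d/4}\det(I_d+G)^{-1/2}\le e^{-d/4}.$$

**A determinant bound.** Put $\Theta=\prod_i(1+C_1\operatorname{tr}G/\chi_i)$. Each $\chi_i/\operatorname{tr}G$ is a convex combination of squared standard Gaussians. By convexity, with $\xi\sim\mathcal N(0,1)$,
$$\mathbb E(\operatorname{tr}G/\chi_i)^{1/4}\le\mathbb E|\xi|^{-1/2}<\infty.$$
Independence gives $\mathbb E\Theta^{1/4}\le C^d$. Hence, with a larger $C$, we have $\Theta\le C^d$ except with probability $e^{-d}$.

**A fixed vector is rarely slow.** Call $g$ *slow* if $\Delta_G(g)\le4\eta^2$ and $\min_i|g_i|\ge1/2$. Fix $g$, and put $\xi_i=\langle u_i,g_{i-1}/\|g_{i-1}\|\rangle$, using a fixed unit vector if $g_{i-1}=0$. Conditionally on the earlier columns, $\xi_i$ is standard Gaussian.

If $g$ is slow, then $\|g_{i-1}\|^2\ge\tau/4$ by (3). Therefore
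$$\sum_i\xi_i^2\operatorname{tr}G/\chi_i\le16\eta^2d=2\eta^2L.$$
At least $L/2$ summands are then at most $4\eta^2$. Conditionally on the earlier columns, a given summand is this small with probability at most
$$\mathbb P(\chi_i>\operatorname{tr}G/\eta)+\mathbb P(\xi_i^2\le4\eta)\le3\sqrt\eta.$$
A union bound over the sets of $L/2$ indices gives
$$\mathbb P(g\text{ is slow})\le2^L(3\sqrt\eta)^{L/2}\le C^d\eta^{2d}. \tag{9}$$

**A failure of (b) produces many slow vectors.** Assume $\eta\le1/2$ and $4C_1\eta^2\le1$. Suppose that the block is regular, that (a) holds and that $\Theta\le C^d$, but that (b) fails. After scaling, there is $g$ with $\min_i|g_i|=1$ and $\Delta_G(g)<\eta^2$. Consider the ellipsoid
$$\mathcal E=\Bigl\{v:\ \frac{\|v\|^2}\tau+\sum_i\frac{\langle u_i,v\rangle^2}{\chi_i}\le\frac{\eta^2}4\Bigr\}.$$
For $v\in\mathcal E$, apply (3) and (4) with $\rho=U^\top v$. They give $\Delta_G(v)\le\eta^2$ and $|v_i|\le\eta$ along the trajectory of $v$. Trajectories are linear in the initial vector, so every point of $g+\mathcal E$ is slow.

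Choose $j$ with $|g_j|=1$, and write $g=g_j+GX_j$, where $X_j=\sum_{i\le j}\alpha_iu_i$. Regularity and (a) give $\|X_j\|^2\le4C_1\eta^2\le1$.

The matrix $J=\sqrt\tau(I_d+G)$ satisfies $\|J^{-1}v\|\le|v|$ and $\|J^{-1}G\|\le1$. Hence $g+\mathcal E$ lies in the non-random ellipsoid $\mathcal E_0=\{v:\|J^{-1}v\|\le3\}$. By Sylvester's identity and Hadamard's inequality,
$$\det\Bigl(I_d+\tau\sum_i\frac{u_iu_i^\top}{\chi_i}\Bigr)\le\prod_i\Bigl(1+\frac{\tau\|u_i\|^2}{\chi_i}\Bigr)\le\Theta.$$
The slow vectors therefore fill at least the fraction
$$\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}\mathcal E_0}\ge\frac{(\eta/6)^d}{\det(I_d+G)\sqrt\Theta}\ge(\eta/C)^d$$
of $\mathcal E_0$.

By (9) and Fubini's theorem, the expected fraction is at most $C^d\eta^{2d}$. Markov's inequality bounds the probability of the situation just considered by $(C\eta)^d$. This is at most $e^{-d}$ for a small absolute $\eta$.

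The total failure probability is at most $e^{-d/20}+8de^{-d/4}+2e^{-d}$, which is at most $e^{-d/30}$ for large $d$. ∎

## References

1. A. A. Farzin, Y.-M. Pun, P. Braun, I. Shames. Spherical-design oracles for zeroth-order optimisation: deterministic, variance-free gradient estimation. arXiv:2610.24373, 2026.
2. Yu. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17, 2017.
3. S. U. Stich, C. L. Müller, B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.* 23, 2013.
4. D. Leventhal, A. S. Lewis. Randomized Hessian estimation and directional search. *Optimization* 60, 2011.
5. R. M. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36, 2015.
6. P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.
7. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
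8. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
9. R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.* 185, 2021.
10. P. Xiao, Z. Xiao, R. Sun. Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366.
11. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.
12. P. Oswald, W. Zhou. Random reordering in SOR-type methods. *Numer. Math.* 135, 2017.
13. E. Kopecká, A. Paszkiewicz. Strange products of projections. *Israel J. Math.* 219, 2017.
14. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields* 166, 2016.
15. S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.
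16. C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
18. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
19. P. Delsarte, J. M. Goethals, J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6, 1977.
20. A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.* 76, 1954.
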